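# The optimal order of signal-adapted reduced models for optimal control of switched parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a linear reduced model needs to approximate the solution operator of a Moreau–Yosida-regularized, output-constrained control problem to accuracy $\varepsilon$, uniformly over all switching signals. The horizon is fixed and the cost parameters are bounded. The systems have no state jumps and share a symmetric principal part across their finitely many modes. Its eigenvalues grow at least as in space dimension $d\le\infty$, and the modes differ by terms of relative order $\theta<1$. In the worst case over this class, the minimal order is
$$\exp\sqrt{\tfrac{c+o(1)}{1-\theta}\,\log(1/\varepsilon)\log\log(1/\varepsilon)}.$$
Here $c=1/(1+4/d)$ if the reduced model may depend on the whole switching signal, and $c=2/(1+6/d)$ if it may depend on its past. Both constants stay bounded as $d\to\infty$, whereas models fixed offline have $c=d/2$. The upper bounds are attained by piecewise Galerkin models. They require no dwell time, stability or matrix inequalities, and they are independent of the state dimension. For $\theta=1$, the worst-case order grows at least algebraically even when the whole signal is known.

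**Key words.** Switched linear systems, model reduction, optimal control, parabolic equations, lower bounds.

**MSC codes.** 41A46, 49M41, 93B11, 93C30

## 1. Introduction

This paper concerns switched linear systems
$$\dot x=(-\Lambda+\mathbf N_{\sigma(t)})x+\mathbf B_{\sigma(t)}u,\qquad x(0)=0,\qquad y=\mathbf C_{\sigma(t)}x \tag{1.1}$$
on $[0,T]$, with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^{m'}$. The matrix $\Lambda$ is symmetric positive definite and may be arbitrarily stiff. The signal $\sigma:[0,T]\to\{1,\dots,L\}$ is piecewise constant, with a finite but unrestricted number of switches. We write $G_\sigma:u\mapsto y$ for the input-output map of this *full-order model* (FOM).

Following Kartmann, Manucci, Unger and Volkwein [9], we attach to (1.1) the *optimal control problem* (OCP)
$$\min_{u(t)\in U_{\rm ad}}\ \int_0^T\Big(\tfrac12\|y-y_{\rm d}\|^2+\tfrac\alpha2\|u-u_{\rm d}\|^2+\tfrac\gamma2\operatorname{dist}(y,Y_{\rm ad})^2\Big)\,dt,\qquad y=G_\sigma u. \tag{1.2}$$
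Its solution operator $\mathcal G$ maps the tuple $\mu=(\sigma,y_{\rm d},u_{\rm d},U_{\rm ad},Y_{\rm ad},\alpha,\gamma)$ to the optimal pair $(y^\star,u^\star)$. Replacing $G_\sigma$ by the input-output map $\tilde G_\sigma$ of a *reduced-order model* (ROM) gives an approximation $\tilde{\mathcal G}$.

In [9], $\mathcal G-\tilde{\mathcal G}$ is bounded uniformly in $\mu$ by a tail of singular values, provided the classical balanced truncation bound holds for all signals. That result does not say how large the ROM must be. Moreover, its bases are fixed before $\sigma$ is known, although $\sigma$ belongs to the data of (1.2) and stays the same in every simulation that an optimizer performs.

We therefore ask how small the ROM can be, and how much is gained by adapting it to $\sigma$. A gain is not obvious: one signal with arbitrarily many switches can contain every switching pattern of a given length.

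### 1.1. Literature review

Balancing methods for switched systems with signal-independent bases are developed in [5, 10, 13, 14]. Low-rank switching is treated in [16], moment matching in [2], and infinite-dimensional bilinear systems in [3]. Balanced truncation along a known signal is studied in [8], and for general time-varying systems in [15]. Where these works bound the error, they do so in terms of quantities such as neglected singular values. They do not determine the order required for a given accuracy.

Without switching, Gramians of analytic systems with finitely many inputs and outputs have rapidly decaying singular values [12]. Stillfjord [17] proves root-exponential decay on finite horizons and discusses the nonautonomous case in a remark. The connection with Kolmogorov widths is made in [19]. We know of no earlier sharp rate for signal-adapted reduction that is uniform in the number of switches.

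Several of our tools are established. Counting the terms of a Neumann series to bound widths follows [1], and the exactness of Krylov projections is the principle behind [2]. We also use volume contraction [18], geometrically spaced exponents in the manner of Newman [11], and approximation of relaxed controls by fast switching [7]. The passage from output errors to control errors is the argument of [9].

### 1.2. Outline and main contributions

Section 2 defines the system class and states the main result, Theorem 2.3. For lower-order switching, it gives the exact asymptotics of the logarithm of the worst-case order. There are three contributions behind it.

First, Section 3.2 bounds the number of directions that can be reached along one arbitrary signal. The bound is uniform in the signal and remains superalgebraic without any growth condition on the spectrum of $\Lambda$.

Second, Section 3.3 constructs piecewise Galerkin ROMs whose error is essentially the product of a forward and an adjoint approximation error. Knowing the past of the signal improves the first factor, and knowing its future improves the second.

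Third, Section 4 proves matching lower bounds for all linear time-varying ROMs. The main step is a hierarchical switching schedule that stores many samples of one scalar input in independent state directions.

### 1.3. Notation

Norms are Euclidean norms, $L^2$ norms, or the induced operator norms. Singular values are denoted by $s_1\ge s_2\ge\dots$, and the smallest by $s_{\min}$. The constants $C,c>0$ and all $o(1)$ terms may depend on the fixed data of Section 2. They never depend on $n$, on the particular system, or on $\sigma$. We set $1/\infty=0$.

## 2. The minimal order for the optimal control problem

Fix $T,M>0$, $\kappa\in(0,1]$, $L\ge2$ and $m,m'\ge1$.

**Definition 2.1 (System class).** For $\theta\in[0,1]$ and $d\in(0,\infty]$, the class $\mathfrak S(\theta,d)$ consists of all systems (1.1), of any dimension $n$, such that

- (A1) $\Lambda=\Lambda^\top\succeq I$;
- (A2) $\Lambda^{-\theta/2}\mathbf N_j\Lambda^{-\theta/2}$, $\Lambda^{-\theta/2}\mathbf B_j$ and $\mathbf C_j\Lambda^{-\theta/2}$ have norm at most $M$ for all $j$;
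- (A3) the $i$th smallest eigenvalue of $\Lambda$ is at least $\kappa\, i^{2/d}$ for all $i$.

Condition (A3) is void for $d=\infty$. For finite $d$, it holds uniformly for conforming finite element discretizations of a symmetric second-order elliptic operator on a bounded Lipschitz domain in $\mathbb R^d$, written in $L^2$-orthonormal coordinates.

In that setting, bounded reaction coefficients and distributed actuators and sensors have $\theta=0$. Robin coefficients, Neumann controls and Lipschitz advection fields satisfy (A2) for every $\theta>1/2$. Switched mass matrices and state jumps, which [9] permits, are not covered.

**Definition 2.2 (Reduction schemes).** A *scheme of order $r$* assigns to every signal $\sigma$ a linear time-varying system with at most $r$ states and zero initial state. It has bounded piecewise continuous coefficients and finitely many linear state jumps. We distinguish three types.

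- Type **off**: the coefficients and the jump at time $t$ depend only on $t$, $\sigma(t^-)$ and $\sigma(t^+)$.
- Type **past**: they depend only on $t$, $\sigma|_{[0,t]}$ and $\sigma(t^+)$.
- Type **all**: they may depend on the whole signal.

The ROMs of [9] are of type off. No scheme may depend on the other entries of $\mu$.

Let $\mathcal M$ be the set of tuples $\mu$ such that $\|y_{\rm d}\|,\|u_{\rm d}\|\le1$, the sets $U_{\rm ad}$ and $Y_{\rm ad}$ are closed, convex and meet the respective unit balls, and
$$0<\alpha_{\min}\le\alpha\le\alpha_{\max},\qquad 0<\gamma\le\gamma_{\max}$$
with fixed bounds. For each type $\bullet$, let $r_\bullet(\varepsilon)$ be the least $r$ such that every system in $\mathfrak S(\theta,d)$ has a scheme of that type and of order $r$ with
$$e_{\rm ocp}:=\sup_{\mu\in\mathcal M}\|\mathcal G(\mu)-\tilde{\mathcal G}(\mu)\|_{L^2\times L^2}\le\varepsilon .$$

**Theorem 2.3 (Minimal order).** *Let $\theta\in[0,1)$ and $d\in(0,\infty]$, and write $\ell=\log(1/\varepsilon)$. Then*
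$$\lim_{\varepsilon\to0}\frac{(1-\theta)\log^2 r_\bullet(\varepsilon)}{\ell\log\ell}=c_\bullet,\qquad c_{\rm all}=\frac1{1+4/d},\quad c_{\rm past}=\frac2{1+6/d},\quad c_{\rm off}=\frac d2 .$$
*The rates for types all and past are attained by Galerkin models whose bases change only on a fixed uniform grid with $\varepsilon^{-o(1)}$ cells. For $d<\infty$, the rate for type off is attained with one constant basis.*

For example, in dimension two,
$$r_{\rm past}=r_{\rm off}^{1/\sqrt2+o(1)},\qquad r_{\rm all}=r_{\rm off}^{1/\sqrt3+o(1)}.$$
The next result quantifies the gap for $d=\infty$ and shows that the condition $\theta<1$ is necessary.

**Theorem 2.4 (Limiting cases).** *The following bounds hold for all sufficiently small $\varepsilon$.*

1. *If $\theta<1$ and $d=\infty$, then $r_{\rm off}(\varepsilon)\ge\exp(c\,\ell/\log\ell)$.*
2. *If $\theta=1$, $0<M<1$ and $d\in(0,\infty]$, then $r_{\rm all}(\varepsilon)\ge\varepsilon^{-c}$. This remains true for the subclass with $\|\mathbf B_j\|,\|\mathbf C_j\|\le M$.*

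Throughout, we put $\eta=1-\theta$ and $\mathbf A_j=-\Lambda+\mathbf N_j$. For $\theta<1$, Young's inequality gives a constant $\omega\ge0$ with
$$\langle\mathbf A_jx,x\rangle\le-\tfrac12\langle\Lambda x,x\rangle+\omega\|x\|^2. \tag{2.1}$$
Hence the propagator satisfies $\|\Phi(t,s)\|\le e^{\omega(t-s)}$. On any subinterval of $[0,T]$, the solution of $\dot x=\mathbf A_\sigma x+f$ with initial value $x_0$ satisfies
$$\sup_t\|x(t)\|+\|\Lambda^{1/2}x\|_{L^2}\le C\big(\|x_0\|+\|\Lambda^{-1/2}f\|_{L^2}\big). \tag{2.2}$$
The same energy argument applies to Galerkin models, also when the state is projected orthogonally at finitely many times. Estimate (2.2) holds for $\theta=1$ and $M<1$ as well. In all these cases $\|G_\sigma\|\le C$.

We first reduce both theorems to statements about $e_{\rm io}:=\sup_\sigma\|G_\sigma-\tilde G_\sigma\|$.

**Lemma 2.5 (Equivalence of the errors).** *Let $\|G_\sigma\|\le g_0$ for all $\sigma$. There is a constant $C$, depending on $g_0$, such that $e_{\rm io}\le1$ implies $e_{\rm ocp}\le Ce_{\rm io}$, and $e_{\rm ocp}\le1/C$ implies $e_{\rm io}\le Ce_{\rm ocp}$.*

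*Proof.* Fix $\sigma$ and omit it from the notation. Let $\Psi(y)$ be the output-dependent part of the cost. It is convex, its gradient is $(1+\gamma)$-Lipschitz, and $\|\Psi'(0)\|\le C$.

Suppose $e_{\rm io}\le1$. Comparison with a constant admissible control shows that the optimal controls $u$ and $\tilde u$ have norm at most $C$. Adding the two variational inequalities and using the monotonicity of $\Psi'$ gives
$$\alpha\|u-\tilde u\|^2\le\langle\tilde G^*\Psi'(\tilde G\tilde u)-G^*\Psi'(G\tilde u),\,u-\tilde u\rangle\le Ce_{\rm io}\|u-\tilde u\|.$$
This bounds the control error, and hence the output error.

Conversely, take $U_{\rm ad}=\mathbb R^m$, $Y_{\rm ad}=\mathbb R^{m'}$ and $(y_{\rm d},u_{\rm d})=(Gv,v)$ with $\|v\|\le1/(1+g_0)$. The full optimum is $(Gv,v)$. The reduced optimum is $(\tilde G\Theta v,\Theta v)$ for a linear operator $\Theta$. Thus $\|\Theta-I\|$ and $\|\tilde G\Theta-G\|$ are at most $(1+g_0)e_{\rm ocp}$. The claim follows from
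$$\tilde G-G=\big(\tilde G\Theta-G+G(I-\Theta)\big)\Theta^{-1}.\qquad\square$$

The three constants arise from the two exponents
$$\beta_0=\frac1d,\qquad\beta_1=\frac12+\frac2d ,$$
which belong to an unknown and to a known part of the signal, respectively. Indeed, $c_\bullet=1/(\beta_\iota+\beta_{\iota'})$, where
$$(\iota,\iota')=(0,0)\ \text{for off},\qquad(1,0)\ \text{for past},\qquad(1,1)\ \text{for all}. \tag{2.3}$$

## 3. Piecewise Galerkin reduction along a switching signal

In this section $\theta<1$ and $k$ is a large integer. We set
$$S=\lceil k^2\log^2k\rceil,\qquad D=\lceil4LS^2/k^2\rceil,$$
so that $\log D=(2+o(1))\log k$. A quantity is called *negligible* if it is at most $Ce^{-cS}$.

### 3.1. Separation of time and state variables

Let $\Pi_l$ be the spectral projector of $\Lambda$ for $[2^l,2^{l+1})$, and let $\Omega=\sum_{l\ge0}2^{l\theta/2}\Pi_l$. By (A2), the matrices
$$\hat{\mathbf N}_j=\Omega^{-1}\mathbf N_j\Omega^{-1},\qquad\hat{\mathbf B}_j=\Omega^{-1}\mathbf B_j,\qquad\hat{\mathbf C}_j=\mathbf C_j\Omega^{-1}$$
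have norm at most $2M$.

Consider an interval of length $h\le T$, translated to $[0,h]$, and an initial value $x_0$. With $z=\Omega x$, variation of constants gives
$$f=\hat{\mathbf N}_\sigma z+\hat{\mathbf B}_\sigma u,\qquad z=\mathcal Ox_0+\mathcal Kf,\qquad x(h)=\mathcal Fx_0+\mathcal Ef,\qquad y=\hat{\mathbf C}_\sigma z. \tag{3.1}$$
The four *kernel factors* are
$$(\mathcal Kf)(t)=\int_0^t\Omega^2e^{-(t-s)\Lambda}f(s)\,ds,\qquad\mathcal Ef=\int_0^h\Omega e^{-(h-s)\Lambda}f(s)\,ds,$$
$(\mathcal Ox_0)(t)=\Omega e^{-t\Lambda}x_0$, and $\mathcal F=e^{-h\Lambda}$. Diagonalizing $\Lambda$ shows that $\|\mathcal K\|\le h^\eta$ and that the other three have norm at most one.

For $a=(l,i)\in\mathbb N_0^2$, put $|a|=l+i$ and
$$\phi_a=\Pi_l\,(2^{1-l}\Lambda-3I)^i,\qquad\text{so that}\quad\|\phi_a\|\le1.$$

**Lemma 3.1 (Separated expansions).** *We have $\mathcal K=\sum_aK_a\otimes\phi_a$, and likewise for $\mathcal E,\mathcal O,\mathcal F$ with coefficients $E_a,O_a,F_a$. The coefficients act on scalars or scalar functions, do not depend on the system matrices, and satisfy*
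$$\|K_a\|\le2^{1-\eta l-i},\qquad\|E_a\|,\|O_a\|\le2^{-\eta l/2-i},\qquad|F_a|\le h^{-1}2^{1-l-i}. \tag{3.2}$$
*If $f$ has mean zero on each of $q$ equal subintervals of $[0,h]$, then*
$$\|K_af\|\le6(h/q)^\eta\|f\|. \tag{3.3}$$

*Proof.* On the disk $|2^{1-l}\zeta-3|\le2$ we have $\operatorname{Re}\zeta\ge2^{l-1}$ and $|\zeta|\le5\cdot2^{l-1}$. There, the operator $K(\zeta)$ of convolution with $e^{-\zeta t}$ has norm at most $2^{1-l}$. Also $\|e^{-\zeta t}\|_{L^2}\le2^{-l/2}$ and $|e^{-\zeta h}|\le2^{1-l}/h$. Expand these holomorphic functions in powers of $2^{1-l}\zeta-3$ and include the weights from $\Omega$. Cauchy's estimate gives (3.2).

Under the mean-zero condition, $\bar f(t)=\int_0^tf$ satisfies $\|\bar f\|\le(h/q)\|f\|$. Since $K(\zeta)f=\bar f-\zeta K(\zeta)\bar f$, we obtain on the disk
$$2^{l\theta}\|K(\zeta)f\|\le6\cdot2^{l\theta}\min\{h/q,2^{-l}\}\|f\|\le6(h/q)^\eta\|f\|.$$
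Cauchy's estimate now gives (3.3). $\square$

Let $\chi_j$ denote multiplication by the indicator of $\{\sigma=j\}$. Then $\hat{\mathbf N}_\sigma=\sum_j\chi_j\otimes\hat{\mathbf N}_j$, and similarly for $\hat{\mathbf B}_\sigma$. Products of the operators in (3.1) therefore expand into sums over *words* $w=((a_1,j_1),\dots,(a_i,j_i))$.

Call $w$ *light* if $|a_1|+\dots+|a_i|\le S$. The number of light words of length $i$ is at most
$$e^k\Big(L\sum_ae^{-k|a|/S}\Big)^i\le e^kD^i. \tag{3.4}$$
Consider a product with at most $k$ kernel factors, none equal to $\mathcal F$. By (3.2), its words that are not light contribute at most $C^k2^{-\eta S/4}$ in operator norm. This is negligible.

### 3.2. Approximation of the reachable states

**Proposition 3.2 (Unknown and known signals).** *There are subspaces $X^0$ and $X^1(t)$ of $\mathbb R^n$, of dimension at most $\exp((2+o(1))k\log k)$, with the following properties. The space $X^0$ depends only on the system, and $X^1(t)$ depends in addition on $t$ and $\sigma|_{[0,t]}$. For every $\sigma$, $t$ and $\|u\|\le1$,*
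$$\operatorname{dist}(x(t),X^0)\le\delta_0,\qquad\operatorname{dist}(x(t),X^1(t))\le\delta_1,$$
*where $\delta_\iota\le C$ and*
$$\delta_\iota\le\exp\big(-(2\eta\beta_\iota-o(1))k^2\log k\big).$$

*Proof.* The bound $\delta_\iota\le C$ follows from (2.2). For zero initial state, iteration of (3.1) gives
$$x(h)=\sum_{i=0}^{k-1}\mathcal E(\hat{\mathbf N}_\sigma\mathcal K)^i\hat{\mathbf B}_\sigma u+\mathcal Ru, \tag{3.5}$$
with two expressions for the remainder:
$$\mathcal Ru=\mathcal E\hat{\mathbf N}_\sigma(\mathcal K\hat{\mathbf N}_\sigma)^{k-1}z=\mathcal E(I-\hat{\mathbf N}_\sigma\mathcal K)^{-1}(\hat{\mathbf N}_\sigma\mathcal K)^k\hat{\mathbf B}_\sigma u. \tag{3.6}$$
By (2.2), $\|z\|\le C\|u\|$. The operator $\mathcal E(I-\hat{\mathbf N}_\sigma\mathcal K)^{-1}$ maps $v$ to the final state under the forcing $\Omega v$, so its norm is also at most $C$.

Let $Z$ be the sum of the ranges of $\phi_{a_1}\hat{\mathbf N}_{j_1}\cdots\phi_{a_i}\hat{\mathbf B}_{j_i}$ over all light words of length $i\le k$. This space depends only on the system, and $\dim Z\le kme^kD^k$. The sum in (3.5) lies in $Z$ up to a negligible error. It remains to treat $\mathcal R$.

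*Unknown signal.* For $d=\infty$, take $X^0=\{0\}$. For $d<\infty$, expand the first expression in (3.6) on $[0,t]$. Its matrix factors are $\phi_{a_1}\hat{\mathbf N}_{j_1}\cdots\phi_{a_k}\hat{\mathbf N}_{j_k}$.

Let $l_i$ be the first component of $a_i$, and call position $i$ *low* if $2^{l_i}\le D^{2(k-i)/d}$. At a low position, (A3) gives $\operatorname{rank}\phi_{a_i}\le CD^{k-i}$. Define $X^0$ by adding to $Z$ the ranges of $\phi_{a_1}\hat{\mathbf N}_{j_1}\cdots\phi_{a_i}$ for all light words of length $i\le k$ whose last position is low. By (3.4), this adds at most $Cke^kD^k$ dimensions.

Every light term with a low position lies in $X^0$. There are at most $e^kD^k$ other light terms. By (3.2), each has norm at most
$$C^k\prod_{i=2}^kD^{-2\eta(k-i)/d}=C^kD^{-\eta(k-1)(k-2)/d}.$$
This proves the bound for $\delta_0$.

*Known signal, early inputs.* Let $\tau=\min\{t,SD^{-2k/d}\}$ and write
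$$x(t)=\Phi(t,t-\tau)x(t-\tau)+x',$$
where $x'$ is generated from zero by the input on $[t-\tau,t]$. If $\tau=t$, the first term vanishes. This is always the case for $d=\infty$ and large $k$.

Otherwise, put $\rho=D^k$. We may assume $n\ge\rho$, since the assertion is trivial for smaller $n$. The product of the $\rho$ largest singular values of a propagator is at most the exponential of the integrated sum of the $\rho$ largest eigenvalues of the symmetric part of its generator [18, Chap. V]. Hence (2.1) and (A3) give
$$s_\rho(\Phi(t,t-\tau))\le\exp(\omega T-c\tau\rho^{2/d})\le Ce^{-cS}.$$
So the first term lies in a space of dimension $D^k$, up to a negligible error.

*Known signal, recent inputs.* Apply (3.5) to $x'$ and use the second expression in (3.6). We have
$$(\hat{\mathbf N}_\sigma\mathcal K)^k\hat{\mathbf B}_\sigma u=\hat{\mathbf N}_\sigma\sum_w\mathbf M_wu_w,\qquad u_w=K_{a_k}\chi_{j_k}\cdots K_{a_1}\chi_{j_1}u,$$
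where the sum runs over words of length $k$ and the constant matrices $\mathbf M_w$ have norm at most $(2M)^k$. Define $u_w$ in the same way for shorter words, with $u_\emptyset=u$.

We impose the following linear conditions on $u$. For every $1\le i\le k$, every light word $w$ of length $i-1$ and every $j$, the function $\chi_ju_w$ must have mean zero on each of $D^{k-i+1}$ equal subintervals of $[t-\tau,t]$. By (3.4), there are at most $kLme^kD^k$ conditions.

If they hold, then $k$ applications of (3.3) give, for every light word of length $k$,
$$\|u_w\|\le6^k\tau^{\eta k}D^{-\eta k(k+1)/2}\|u\|\le(6S)^kD^{-\eta\beta_1k^2}\|u\|.$$
Sum over the at most $e^kD^k$ light words. It follows that $\mathcal R$ has norm at most $\exp(-(2\eta\beta_1-o(1))k^2\log k)$ on a subspace of codimension at most $kLme^kD^k$. Thus $\mathcal R$ is within this distance of an operator whose rank is at most that codimension.

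Let $X^1(t)$ be the sum of the range of this operator, the space $Z$, and the space obtained for the early inputs. $\square$

By optimality of the singular value decomposition, $X^1(t)$ may be replaced by a dominant eigenspace of the reachability Gramian along $\sigma$.

After time reversal, the adjoint system
$$-\dot\psi=\mathbf A_\sigma^\top\psi+\mathbf C_\sigma^\top g,\qquad\psi(T)=0 \tag{3.7}$$
belongs to the same class, with $m$ and $m'$ interchanged. We denote its approximating spaces by $Y^0$ and $Y^1(t)$. The latter depends on $\sigma|_{[t,T]}$. We take $\delta_0$ and $\delta_1$ to be valid for both systems.

### 3.3. Construction of the reduced model

Set $k_0=\lceil k/\log k\rceil$ and $Q=\lceil\exp(k\log^3k)\rceil$. Divide $[0,T]$ into $Q$ cells $I_i=[t_i,t_{i+1}]$ of length $h=T/Q$.

On a given cell, let $\mathcal S$ map the initial state and the input to the final state and the output. For a subspace $V$ with orthogonal projector $P$, let $\mathcal S_V$ be the corresponding map of the Galerkin model
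$$\dot\xi=P(\mathbf A_\sigma\xi+\mathbf B_\sigma u),\qquad\xi(t_i)=Px_0,\qquad\tilde y=\mathbf C_\sigma\xi .$$

Call $V$ *graded* if $\Pi_lV\subseteq V$ for all $l$. For a subspace $X$, let $\operatorname{Kr}(X)$ be spanned by the vectors
$$\phi_{a_1}\mathbf N_{j_1}\phi_{a_2}\cdots\mathbf N_{j_{i-1}}\phi_{a_i}v,\qquad v\in X+\sum_j\operatorname{ran}\mathbf B_j,$$
with $1\le i\le k_0$ and $|a_1|,\dots,|a_i|\le S$. This space is graded, and
$$\dim\operatorname{Kr}(X)\le(2L(S+1)^2)^{k_0}(\dim X+Lm)\le e^{Ck}(\dim X+Lm). \tag{3.8}$$
Define $\operatorname{Kr}^\top$ in the same way, using $\mathbf N_j^\top$ and $\mathbf C_j^\top$.

**Lemma 3.3 (Accuracy on one cell).** *If $V$ is graded and contains $\operatorname{Kr}(X)$, then $\mathcal S-\mathcal S_V$ has negligible norm on $X\times L^2$. If $V$ is graded and contains $\operatorname{Kr}^\top(Y)$, then $(\mathcal S-\mathcal S_V)^*$ has negligible norm on $Y\times L^2$.*

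*Proof.* Solve (3.1) by a Neumann series. In each term, all but at most two kernel factors equal $\mathcal K$. The terms with more than $k_0$ kernel factors therefore sum to at most $C^{k_0}h^{\eta(k_0-1)}$. In the other terms, dropping all indices with $|a|>S$ costs at most $C^{k_0}h^{-1}2^{-\eta S/4}$. Both quantities are negligible.

Since $V$ is graded, $P$ commutes with every $\Pi_l$ and with $\Omega$. The dyadic spectral projectors of $P\Lambda|_V$ are the restrictions $\Pi_l|_V$. Thus $\mathcal S_V$ has the same expansion, with the same scalar coefficients and truncation bounds. Its matrices are $P\hat{\mathbf N}_j$, $P\hat{\mathbf B}_j$ and
$$\phi^V_{(l,i)}=(2^{1-l}P\Lambda-3I)^i\,\Pi_l|_V.$$

If $\phi_{(l,i')}v\in V$ for all $i'\le i$, induction on $i$ gives $\phi^V_{(l,i)}Pv=\phi_{(l,i)}v$. Apply this from right to left in each retained term, noting that $\Omega^{-1}\phi_a=\phi_a\Omega^{-1}$ is a scalar multiple of $\phi_a$. The retained terms of the two expansions then coincide on $X\times L^2$.

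The second assertion follows from the first, because $\mathcal S_V^*$ is the Galerkin cell map of (3.7). $\square$

Choose $(\iota,\iota')$ as in (2.3). Put $X_i=X^\iota(t_i)$ and $Y_i=Y^{\iota'}(t_i)$, where the time argument is void for the superscript $0$. On the cell $I_i$, we use the Galerkin model on
$$V_i=\operatorname{Kr}(X_i)+\operatorname{Kr}^\top(Y_{i+1}),$$
and at each grid point we project the state orthogonally onto the next space. This scheme has the required type. For type off, all the spaces $V_i$ coincide.

**Proposition 3.4 (Error of the scheme).** *The scheme has order at most $\exp((2+o(1))k\log k)$ and satisfies*
$$e_{\rm io}\le CQ^2\big(\delta_\iota\delta_{\iota'}+e^{-cS}\big).$$

*Proof.* The order bound follows from Proposition 3.2 and (3.8).

Let $\|u\|,\|g\|\le1$. Write $x_i=x(t_i)$ and $\psi_i=\psi(t_i)$, and let $\xi_i$ be the reduced state just before the projection at $t_i$. These vectors are bounded by (2.2). Let $\Delta_i=\mathcal S-\mathcal S_{V_i}$ on $I_i$, so that $\|\Delta_i\|\le C$.

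The difference $x_{i+1}-\xi_{i+1}$ is the state component of $\Delta_i(x_i,u)+\mathcal S_{V_i}(x_i-\xi_i,0)$. Lemma 3.3 and (2.1) give
$$\|x_{i+1}-\xi_{i+1}\|\le C(\delta_\iota+e^{-cS})+e^{\omega h}\|x_i-\xi_i\|.$$
Consequently,
$$\operatorname{dist}(\xi_i,X_i)\le CQ(\delta_\iota+e^{-cS}). \tag{3.9}$$

On $I_i$ we have $\mathcal S^*(\psi_{i+1},g)=(\psi_i,G_\sigma^*g)$. Since $\xi_0=0$ and $\psi_Q=0$, telescoping yields
$$\langle g,(G_\sigma-\tilde G_\sigma)u\rangle=\sum_{i=0}^{Q-1}\big\langle(\psi_{i+1},g),\Delta_i(\xi_i,u)\big\rangle .$$
Split $\xi_i$ along $X_i\oplus X_i^\perp$ and $\psi_{i+1}$ along $Y_{i+1}\oplus Y_{i+1}^\perp$. By Lemma 3.3, each summand has modulus at most
$$Ce^{-cS}+C\operatorname{dist}(\xi_i,X_i)\operatorname{dist}(\psi_{i+1},Y_{i+1}).$$
Now insert (3.9) and Proposition 3.2 for the adjoint system. $\square$

*Proof of the upper bounds in Theorem 2.3.* Let $\beta=\beta_\iota+\beta_{\iota'}$. If $\beta=0$, then $c_\bullet=\infty$ and there is nothing to prove. Otherwise, since $\log Q=o(k^2)$, Lemma 2.5 and Proposition 3.4 give
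$$e_{\rm ocp}\le\exp\big(-(2\eta\beta-o(1))k^2\log k\big).$$
Accuracy $\varepsilon$ is therefore reached for some $k$ with $\ell\sim2\eta\beta k^2\log k$. Then $\log\ell\sim2\log k$, and the order $r$ satisfies
$$\log^2r\le(4+o(1))k^2\log^2k=(1+o(1))\frac{\ell\log\ell}{\eta\beta}.$$
Finally, $\log Q=o(\ell)$. $\square$

### 3.4. Offline and online computations

For $d<\infty$, the signal-adapted models can be built without online access to the FOM.

In the offline phase, construct the constant-basis model with input-output error $c\varepsilon$. Its space is graded, so it satisfies (A2) with $2M$ in place of $M$. It satisfies (A1) and (A3) by the min-max principle.

In the online phase, apply the scheme of type past or all to this intermediate model. The constants $c_\bullet$ do not depend on $M$, so the final order has the asymptotics of Theorem 2.3. Every signal-dependent computation involves only matrices of size $\varepsilon^{-o(1)}$, independently of $n$.

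## 4. Lower bounds for arbitrary reduced models

We use one input, one output and the two modes $\mathbf N_{1,2}=\pm\mathbf N$. Further channels are set to zero, and further modes repeat these two. We first allow a relaxed signal $v(t)\in\{-1,0,1\}$ in
$$\dot x=(-\Lambda+v(t)\mathbf N)x+\mathbf Bu,\qquad y=\mathbf Cx.$$
The system will store information before time $T/2$ and read it out afterwards. Throughout, $\theta\in[0,1]$, $k$ is large, and $\nu$ is an integer with $3\le\nu\le k$.

### 4.1. Chains and pulse sequences

**Lemma 4.1 (Sampling exponentials).** *There is an absolute constant $C_*$ with the following property. For every $\nu$, there are $\varrho_1,\dots,\varrho_{\nu^2}\in[1,e^\nu]$ and $\tau_1,\dots,\tau_{\nu^2}\in[e^{-\nu},C_*\nu]$ such that $F=[e^{-\varrho_a\tau_b}]_{a,b}$ satisfies $s_{\min}(F)\ge e^{-C_*\nu}$.*

*Proof.* Take $\varrho_a=e^{a/\nu}$. By Cauchy's determinant formula [4, Sec. 4.2], the $L^2(0,\infty)$ distance of $e^{-\varrho_at}$ from the span of the other exponentials is
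$$\frac1{\sqrt{2\varrho_a}}\prod_{b\ne a}\frac{|\varrho_a-\varrho_b|}{\varrho_a+\varrho_b}\ge\frac1{\sqrt{2e^\nu}}\prod_{i\ge1}\tanh^2\frac i{2\nu}\ge e^{-C\nu}.$$
The last step uses that $-\log\tanh$ is decreasing and integrable on $(0,\infty)$.

Thus $f=\sum_a\xi_ae^{-\varrho_at}$ satisfies $\|f\|_{L^2}\ge e^{-C\nu}\|\xi\|$. Since $|f(t)|\le\nu e^{-t}\|\xi\|$, the maximum of $|f|$ on an interval $[0,C'\nu]$ is at least $e^{-C'\nu}\|\xi\|$.

Choose points $t_b$ in this interval that maximize $|\det[e^{-\varrho_at_b}]|$. By Cramer's rule, $|f(t)|\le\sum_b|f(t_b)|$ on the interval. This proves the singular value bound for the points $t_b$. Passing to $\tau_b=t_b+e^{-\nu}$ multiplies each row by a number in $[1/e,1]$. $\square$

A *chain* consists of layers $H_0,\dots,H_q$ with time units $h_j\in(0,1]$. Starting from $H_{-1}=\mathbb R$, each layer is of one of two kinds.

- A *branching* layer has $H_j=H_{j-1}\otimes\mathbb R^{\nu^2}$ and $\Lambda_j=h_j^{-1}I\otimes\operatorname{diag}(\varrho_a)$. Its link is the isometry $U_jx=x\otimes(1,\dots,1)^\top/\nu$.
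- A *holding* layer has $H_j=H_{j-1}$, $\Lambda_j=h_j^{-1}I$ and $U_j=I$.

The state space is the direct sum of the layers, and the dynamics are
$$\dot x_0=-\Lambda_0x_0+\Gamma_0U_0u,\qquad\dot x_j=-\Lambda_jx_j+v(t)\Gamma_jU_jx_{j-1}\quad(1\le j\le q),$$
with $\Gamma_0=M$ and $\Gamma_j=M\max\{h_{j-1},h_j\}^{-\theta}$. Since $\mathbf N$ is a block shift, the bounds on $\mathbf N$ and $\mathbf B$ in (A2) hold.

Our chains have exactly $k$ branching layers and $q<2k$. The last layer is a holding layer of dimension $R=\nu^{2k}$ with time unit
$$h_*=c_0(k\nu)^{-1}(4kR)^{-2/d},$$
where $c_0\in(0,1]$ is fixed so that $(C_*+1)c_0<T/2$. All layers will satisfy
$$h_j^{-1}\ge(4k\dim H_j)^{2/d}. \tag{4.1}$$

To each of the $R$ *addresses* $b\in\{1,\dots,\nu^2\}^k$ we shall assign successive nonoverlapping *pulses* $I_j^b=[p_j,p_j+w_j)\subset(0,T/2)$, for $0\le j\le q$. With $p_{q+1}=T/2$, they will have the following properties.

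- (P1) The widths $w_j$ do not depend on $b$, and $w_j\|\Lambda_{j-1}\|\le1$ for $j\ge1$.
- (P2) If $H_j$ is the $i$th branching layer, then $p_{j+1}-p_j=h_j\tau_{b_i}$.
- (P3) If $H_j$ is a holding layer, then $p_{j+1}-p_j\le h_j$.

For the address $b$, we use the unit input $u_b=w_0^{-1/2}1_{I_0^b}$ and a signal $v=\sum_{j=1}^qz_jv_j$ with $z\in\{\pm1\}^q$. The functions $v_j$ are indicators of disjoint sets, and $v_j=1$ on $I_j^b$.

The state $x_q(T/2)$ is a homogeneous polynomial of degree $q$ in $z$. Let $W\in\mathbb R^{R\times R}$ have as its column $b$ the coefficient of $z_1\cdots z_q$. With $t_{q+1}=T/2$, this column is
$$\int_{0<t_0<\dots<t_q<T/2}u_b(t_0)\Big(\sum_\pi\prod_{j=1}^qv_{\pi(j)}(t_j)\Big)\prod_{j=q}^0e^{-(t_{j+1}-t_j)\Lambda_j}\Gamma_jU_j\;dt, \tag{4.2}$$
where $\pi$ runs over the permutations of $\{1,\dots,q\}$. Let $W^0$ be the part of (4.2) in which $t_j\in I_j^b$ for all $j$.

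**Lemma 4.2 (The principal term).** *Under (P1)–(P3),*
$$s_{\min}(W^0)\ge e^{-Ck\nu}\,w_0^{1/2}\prod_{j=1}^qw_j\max\{h_{j-1},h_j\}^{-\theta}.$$

*Proof.* A row index $a$ determines one eigenvalue $\lambda_j$ in each layer. With $\lambda_{-1}=0$,
$$W^0_{ab}=\nu^{-k}w_0^{-1/2}\prod_{j=0}^q\Gamma_j\,e^{-\lambda_j(p_{j+1}-p_j)}\int_0^{w_j}e^{(\lambda_j-\lambda_{j-1})t}\,dt .$$
By (P1), the integrals depend only on $a$ and are at least $w_j/e$. By (P3), the exponentials of the holding layers depend only on $b$ and are at least $1/e$. By (P2), the remaining exponentials form $F^{\otimes k}$. So $W^0$ is $F^{\otimes k}$ multiplied on both sides by diagonal matrices, and Lemma 4.1 gives the claim. $\square$

### 4.2. Two switching schedules

**Proposition 4.3 (One signal for each address).** *There is a chain satisfying (4.1), with functions $v_j$ depending on $b$, for which*
$$\log\frac1{s_{\min}(W)}\le2\eta\beta_0k^2\log\nu+C(k\nu+k\log k).$$

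*Proof.* Take $q=k$, let the first $k$ layers be branching, and put $h_j=h_*\nu^{4(k-1-j)/d}$ for $j<k$. Then (4.1) holds and $h_j\le c_0/(k\nu)$.

Set $w_j=e^{-\nu}h_j$ and $p_k=T/2-h_*$, and define the other $p_j$ by (P2). The pulses do not overlap, because $\tau_b\ge e^{-\nu}$. They fit into $(0,T/2)$ by the choice of $c_0$. Property (P1) holds because the $h_j$ are nonincreasing.

With $v_j=1_{I_j^b}$ we have $W=W^0$. Lemma 4.2 gives
$$\log\frac1{s_{\min}(W)}\le\eta\sum_{j<k}\log\frac1{h_j}+C\Big(k\nu+\log\frac1{h_*}\Big).$$
It remains to insert $\log(1/h_j)=\frac4d(j+1)\log\nu+O(\log k)$. $\square$

The next construction serves all $R$ addresses with the same signal.

**Proposition 4.4 (One signal for all addresses).** *Fix $J\ge1$, and let $k$ be a sufficiently large multiple of $J$. There is a chain satisfying (4.1), with $q=k+J-1$ and functions $v_j$ independent of $b$, for which*
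$$\log\frac1{s_{\min}(W)}\le2\eta\Big(\beta_1+\frac1{2J}\Big)k^2\log\nu+C_J(k\nu+\eta k\log k).$$

*Proof.* *The chain.* Put $k'=k/J$ and
$$\bar h_{J+1}=h_*,\qquad\bar h_i=\frac{\bar h_{i+1}}{2k^3\nu^{2k'}}\quad(1\le i\le J).$$
The chain has $J$ stages. Stage $i$ consists of $k'$ branching layers with time unit $\bar h_i$, followed by one holding layer with time unit $\bar h_{i+1}$. All time units are at most $h_*$, so (4.1) holds.

*The schedule.* A *train* of stage $i$ with message $e\in\{1,\dots,\nu^2\}^{k'}$ consists of $k'+1$ pulses of width $\exp(-\nu)\bar h_i$. Their starting points are separated by $\bar h_i\tau_{e_1},\dots,\bar h_i\tau_{e_{k'}}$. They are labelled, in order, by the indices of the layers of stage $i$.

A *block* of level $0$ is an idle interval of length $\bar h_1$. A block of level $i\ge1$ has length $\bar h_{i+1}$ and is divided into $\nu^{2k'}$ *slots* of length $2k^3\bar h_i$, one for each message. Each slot begins with a block of level $i-1$. This is followed immediately by the train of stage $i$ with that message, and the rest of the slot is idle. Since $C_*\nu k'+2\le k^3$ for large $k$, the entire second half of every slot is idle.

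Place one block of level $J$ so that it ends at $T/2$. For $j\ge1$, let $v_j$ be the indicator of the union of all pulses with label $j$.

An address $b$ is a list of $J$ messages. It selects one slot of each level, and these slots are nested. Their trains supply the pulses $I_j^b$. Properties (P1) and (P2) hold by construction. For (P3), the last selected pulse of stage $i$ lies in a block of length $\bar h_{i+1}$. This block ends where the next selected train begins, or at $T/2$ if $i=J$.

*The principal term.* Lemma 4.2 gives
$$\log\frac1{s_{\min}(W^0)}\le\eta k'\sum_{i=1}^J\log\frac1{\bar h_i}+(J+1)\log\frac1{\bar h_1}+Ck\nu .$$
Moreover,
$$\log\frac1{\bar h_i}=\Big(\frac{4k}d+2k'(J+1-i)\Big)\log\nu+O_J(\log k).$$
Summation proves the asserted bound for $W^0$.

*The other terms.* Suppose that the integrand of (4.2) is nonzero at $(t_0,\dots,t_q)$. Then $t_0\in I_0^b$, and each label occurs exactly once among the pulses containing these times. If all the times lie in selected trains, their order forces $t_j\in I_j^b$. Such points contribute to $W^0$.

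Otherwise, one of the times lies in an unselected train, of stage $i$ say. Let $t^*$ be the end of the selected slot of level $i$. This slot contains $t_0$. It contains no pulse of a higher stage and no unselected train of stage $i$. Hence that time is at least $t^*$, and fewer than $i(k'+1)$ of the times $t_0,\dots,t_q$ precede $t^*$.

The idle second half of the slot therefore lies in an interval $[t_j,t_{j+1}]$ with $j\le i(k'+1)-2$. Every such layer has $h_j\le\bar h_i$, so
$$\|e^{-(t_{j+1}-t_j)\Lambda_j}\|\le e^{-k^3}.$$
The sum over $\pi$ in (4.2) is at most one, because the $v_j$ have disjoint supports. All times lie in an interval of length at most one, and $\|u_b\|_{L^1}\le1$. Thus
$$\|W-W^0\|\le\sqrt R\,e^{-k^3}\prod_j\Gamma_j\le\exp(-k^3+C_Jk^2\log k)\le\tfrac12s_{\min}(W^0)$$
for large $k$. This proves the proposition. $\square$

### 4.3. The rank argument

Choose $(\iota,\iota')$ as in (2.3). Take a first chain of kind $\iota$ and a second chain of kind $\iota'$, where kind $0$ refers to Proposition 4.3 and kind $1$ to Proposition 4.4. Quantities of the second chain carry a prime.

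Identify the last layers of the two chains and reverse the second one. The resulting system has the layers
$$H_0,\ \dots,\ H_q=H'_{q'},\ H'_{q'-1},\ \dots,\ H'_0.$$
The link from $H'_j$ to $H'_{j-1}$ is $v(t)\Gamma'_j(U'_j)^\top$, and the output is $y=M(U_0')^\top x_0'$.

This system satisfies (A1) and (A2), with $\|\mathbf B\|=\|\mathbf C\|=M$. It has at most $4k$ layers. For $d<\infty$, (4.1) shows that at most $\lambda^{d/2}$ eigenvalues are less than or equal to any given $\lambda$. So (A3) holds, and the system belongs to $\mathfrak S(\theta,d)$.

**Proposition 4.5 (Lower bound for every scheme).** *For this system, every scheme of the chosen type and of order $r<2^{-q-q'}R$ satisfies*
$$e_{\rm io}\ge R^{-1}s_{\min}(W)\,s_{\min}(W').$$

*Proof.* Fix sign vectors $z,z'$ and addresses $b,b'$. On $(0,T/2)$, use the signal of the first chain. On $(T/2,T)$, use the signal of the second chain reflected by $t\mapsto T-t$. Call the resulting signal $v$, put $g_{b'}(t)=u'_{b'}(T-t)$, and define
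$$\mathcal H(z,z')_{b'b}=\langle g_{b'},G_vu_b\rangle .$$

Every path from input to output crosses exactly $q+q'$ links. Hence $\mathcal H$ is a homogeneous polynomial of that degree. In its multilinear term, exactly $q$ links are crossed before $T/2$, so the coefficient of this term is $(W')^\top W$. No other monomial of this degree is odd in every variable. Therefore
$$2^{-q-q'}\sum_{z,z'}\Big(\prod_jz_j\prod_jz'_j\Big)\mathcal H(z,z')=(W')^\top W. \tag{4.3}$$

We now pass to genuine switching signals. For $\delta>0$, set the signal to $1$ on $[T/2-\delta,T/2+\delta]$. Elsewhere, replace its value $0$ by $\operatorname{sign}\sin(t/\delta)$. These signals take the values $\pm1$ almost everywhere, have finitely many switches, and converge weak-$*$ to $v$ as $\delta\to0$. The entries of the corresponding matrices $\mathcal H_\delta$ are iterated integrals of the signal against fixed integrable kernels. Hence $\mathcal H_\delta\to\mathcal H$.

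Define $\tilde{\mathcal H}_\delta$ in the same way from the reduced scheme. Its entries differ from those of $\mathcal H_\delta$ by at most $e_{\rm io}$, so $\|\mathcal H_\delta-\tilde{\mathcal H}_\delta\|\le Re_{\rm io}$.

The input is supported before $T/2$ and the test function after it. Each entry of $\tilde{\mathcal H}_\delta$ therefore equals $\langle\tilde\psi,\xi\rangle$, where $\xi\in\mathbb R^r$ is the reduced state at $T/2$ and $\tilde\psi\in\mathbb R^r$ represents the subsequent tested output. For fixed $z$ and $z'$, the vector $\xi$ is independent of $b'$ and $\tilde\psi$ is independent of $b$:

- For type all, the signal depends on neither address.
- For type past, the signal does not depend on $b$. The vector $\xi$ is determined by $u_b$ and the first half of the signal, which does not depend on $b'$.
- For type off, $\xi$ involves only the first half of the signal and $\tilde\psi$ only the second.

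Thus $\operatorname{rank}\tilde{\mathcal H}_\delta(z,z')\le r$. The signed average (4.3) of the matrices $\mathcal H_\delta$ is then within $Re_{\rm io}$ of a matrix of rank at most $2^{q+q'}r<R$. So its smallest singular value is at most $Re_{\rm io}$. Letting $\delta\to0$ completes the proof. $\square$

*Proof of the lower bounds in Theorem 2.3.* Fix $J$, take $\nu=k$, and put $\beta=\beta_\iota+\beta_{\iota'}+1/J$. By Propositions 4.3–4.5 and Lemma 2.5, every scheme of order less than $4^{-k-J}k^{2k}$ has
$$e_{\rm ocp}\ge\exp\big(-(2\eta\beta+o(1))k^2\log k\big).$$
Given a small $\varepsilon$, we can choose a multiple $k$ of $J$ with $\ell\sim2\eta\beta k^2\log k$ for which the right-hand side exceeds $\varepsilon$. Then $\log r_\bullet(\varepsilon)\ge(2-o(1))k\log k$, and so
$$\liminf_{\varepsilon\to0}\frac{\eta\log^2r_\bullet(\varepsilon)}{\ell\log\ell}\ge\frac1{\beta_\iota+\beta_{\iota'}+1/J}.$$
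Now let $J\to\infty$. $\square$

*Proof of Theorem 2.4.* Take $\nu=3$ and $J=1$. Then $q=q'=k$, and Proposition 4.5 applies to all orders $r<(9/4)^k$.

In the first case $\beta_0=0$, and Proposition 4.3 gives $e_{\rm io}\ge e^{-Ck\log k}$. In the second case $\eta=0$, and Proposition 4.4 gives $e_{\rm io}\ge e^{-Ck}$. Lemma 2.5 transfers these bounds to $e_{\rm ocp}$. The two assertions follow with $k=\lfloor c\,\ell/\log\ell\rfloor$ and $k=\lfloor c\,\ell\rfloor$, respectively. $\square$

## 5. Conclusion

For parabolic systems with lower-order switching, the solution operator of (1.2) can be approximated uniformly with $\varepsilon^{-o(1)}$ states, whatever the mesh and the number of switches. Theorem 2.3 determines the leading term of the logarithm of this order. Knowledge of the past of the signal keeps the leading constant bounded as the space dimension grows, and knowledge of its future reduces the constant further.

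The results are asymptotic and count states rather than arithmetic operations. They assume a fixed horizon and a bounded penalty parameter. The lower bounds are worst-case statements over the matrix class of Definition 2.1. We have not shown that they are attained by discretizations of local differential operators, for which smaller orders may be possible.
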